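# Tracking and Internal Wrench Convergence Without Communication for Uncertain Nonsingular Mobile Manipulators with Exact Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of $N$ mobile manipulators with unknown kinematic and dynamic parameters rigidly holds an object of unknown inertia. The desired trajectory belongs to a known finite-parameter family, and possibly only one robot knows its parameter. Ren and Hirche obtained asymptotic tracking with a bounded internal wrench error when the robots communicate continuously over a directed graph with a spanning tree. This paper removes the graph and makes the internal wrench error converge to zero. An informed robot conveys the task through the object by an arbitrarily small, vanishing wrench whose waveform the load adaptation cannot imitate.

The result assumes exact joint, end-effector pose and wrist wrench measurements, known grasp offsets, Jacobians of uniformly full row rank, and trajectories bounded together with their velocity, acceleration and jerk. The robots also share a clock and the initial value of one estimator. No excitation condition on the task, Cartesian velocity measurement or known parameter bound is needed. If a spanning tree is available, $N-1$ messages in total replace the common initial value.

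## I. Introduction

Mobile manipulators that hold one rigid object must agree on where it should go and on how its load is divided. A disagreement on either point produces internal wrenches, which stress the object and the grippers without contributing to the motion. Agreement is hardest to reach when the models are uncertain and only a few robots have been told the task.

The usual remedy is a communication network. The object is also a channel, since every robot observes its motion. The difficulty in using it is that this one signal must reveal both the task and the load. For instance, a steady push by an informed robot looks to the others like a change in the weight of the object. Their adaptation may absorb it, leaving a wrong trajectory and a permanent internal wrench.

### A. Related Work

The closest work is that of Ren and Hirche [1]. Their Theorem 1 distributes a linearly parameterized trajectory over a directed graph with a spanning tree. Their Theorem 2 gives tracking and motion synchronization under uncertain kinematics and dynamics. Without persistent excitation, the internal wrench error is only shown to be bounded. Other networked schemes use distributed observers [2] or exchange wrench measurements over delayed links [3].

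Messages can be avoided by giving the trajectory to every robot. This is the setting of the decentralized position/force controllers of Liu and Arimoto [4] and the adaptive controller of Verginis et al. [5]. Culbertson et al. [6] also allow unknown grasp positions, given a common measurement of the object's state.

When only a leader knows the task, followers can infer it from the physical interaction. The estimators in [7]–[9] drive the estimation error to an arbitrarily small residual set, and Wang and Schwager [10] align the followers' forces with the leader's in planar transport. Signalling through a plant is an established idea in decentralized control [11]. Chen and Gündüz [12] recently used it to transmit a target state in linear quadratic Gaussian control.

To our knowledge, none of these results gives zero limiting tracking and internal wrench errors with a privately known trajectory, uncertain robots and object, and no messages.

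### B. Contribution

Under the assumptions summarized in the abstract and stated in Section II, we improve the theorems of [1] as follows.

1) No communication graph is required, and one informed robot suffices.

2) The internal wrench error converges to zero without any excitation condition on the task.

3) Every robot asymptotically recovers the trajectory parameter itself. The private information enters the closed loop only through a vanishing wrench with an arbitrarily small prescribed bound.

4) Wrench sensing cannot be omitted from this result. Moreover, no message-free controller that admits exact rest states can tolerate arbitrary initialization.

Several ingredients are known. We use the Slotine–Li structure [13], regressors evaluated on the reference [14], and their velocity-free implementation with saturated errors [15]. We also use adaptive damping [16], local copies of an object estimator [4], [5], and a version of the batch identifier of Karafyllis et al. [17]. The new element is a passive signalling law whose carrier has cusps, together with the argument that these cusps separate the task from the load.

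## II. Problem Formulation

### A. Preliminaries

Let $x\in\mathbb R^m$ be the pose of the operational point of the object and $x_{e,i}$ the pose of the $i$th end-effector. Let $q_i$ collect the platform and arm coordinates on which the model of robot $i$ depends, and let $\nu_i$ collect its wheel and joint rates.

We write $|\cdot|$ for the Euclidean or induced norm, $c$ for positive constants that may change between occurrences, and $o(1)$ for signals tending to zero. The function $\tanh$ acts componentwise. It is the gradient of the nonnegative, radially unbounded function $L(y)=\sum_j\log\cosh y_j$.

*Assumption 1:* The object and the grasps are rigid. Thus $x_{e,i}=\mathcal T_i(x)$ for a smooth diffeomorphism $\mathcal T_i$, and robot $i$ knows $\mathcal T_i$.

*Assumption 2:* The robots share a clock. Robot $i$ measures $q_i$, $\nu_i$, $x_{e,i}$ and its wrist wrench exactly.

Hence robot $i$ knows $p_i=(q_i,x)$ and the wrench $f_i\in\mathbb R^m$ that it exerts on the object, expressed as a generalized force conjugate to $x$. It does not measure $\dot x$.

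### B. Kinematics and dynamics of the interconnected system

After the nonholonomic constraint forces are eliminated as in [1], the model is

$$\dot p_i=H_i(p_i,\theta_i)\nu_i,\qquad \dot x=J_i(p_i,\theta_i)\nu_i,\tag{1}$$

$$M_i(p_i,\theta_i)\dot\nu_i+C_i(p_i,\nu_i,\theta_i)\nu_i+G_i(p_i,\theta_i)=\tau_i-J_i^Tf_i,\tag{2}$$

$$M_o(x)\ddot x+C_o(x,\dot x)\dot x+g_o(x)=f_o:=\sum_{i=1}^Nf_i.\tag{3}$$

Here $J_i$ consists of the last $m$ rows of $H_i$, and $\tau_i$ is the input. The unknown constant $\theta_i\in\mathbb R^{d_i}$ contains both kinematic and dynamic parameters. The following standard properties are part of the model.

*Property 1:* The functions $H_i,M_i,C_i,G_i$ are known, smooth and affine in their parameter argument. The matrix $C_i$ is linear in $\nu_i$.

*Property 2:* The object model satisfies $M_o=M_o^T\ge0$ and $\dot M_o=C_o+C_o^T$, and $C_o$ is linear in its second argument. The functions $M_o$, $g_o$ and the coefficients of $C_o$ are smooth and bounded, with bounded first derivatives. Moreover,

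$$M_o(x)a+C_o(x,v)v+g_o(x)=Y_o(x,v,a)\theta_o$$

for a known smooth regressor $Y_o$ and an unknown constant $\theta_o$. The vector $\theta_o$ accounts for the mass, center of mass and inertia.

Call $\theta\in\mathbb R^{d_i}$ *admissible* if the robot model evaluated at $\theta$ satisfies the following conditions, with constants that may depend on $\theta$:

- $H_i$, $\partial_pH_i$, $M_i$, $G_i$ and the coefficients of $C_i$ are bounded.
- $M_i=M_i^T\ge cI$ and $J_iJ_i^T\ge cI$.
- The derivative of $M_i$ in the direction $H_i\nu$ equals $C_i+C_i^T$ for every $\nu$.

*Assumption 3:* Robot $i$ knows a set $\Theta_i$ of admissible vectors that contains $\theta_i$.

The set need not be bounded or convex. It may consist of all admissible vectors.

*Remark 1.* Section V-A verifies Assumption 3 globally for the nonholonomic robots simulated in [1]. For spatial arms, the admissibility conditions generally hold only on regions away from kinematic and coordinate singularities. Our proofs use these conditions only along the actual motion, so they apply to every solution that remains in such regions. We do not prove invariance of these regions. The analysis in [1] also needs full-rank Jacobians along the motion.

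### C. Information structure and control objective

*Assumption 4:* The desired trajectory is $x_{td}(t)=X(t,\vartheta)$ with $\vartheta\in\mathbb R^{lm}$. All robots know the $C^2$ map $X$. For each compact set $K$, this map and its partial derivatives up to order two are bounded and Lipschitz on $[0,\infty)\times K$. At least one robot knows $\vartheta$.

Set $b_i=1$ if robot $i$ knows $\vartheta$ and $b_i=0$ otherwise, and let $n_b=\sum_ib_i\ge1$. No robot needs to know $n_b$. Assumption 4 includes the linear combinations of basis functions used in [1] whenever the basis is bounded together with its velocity, acceleration and jerk. The jerk bound is additional to [1].

As in [1], robot $i$ is assigned a load share $\beta_i(t)\in\mathbb R^{m\times m}$ and a desired internal wrench $f_{Id,i}(t,x)$. We take $\beta_i$ bounded and continuous and $f_{Id,i}$ bounded and smooth, with $\sum_i\beta_i=I$ and $\sum_if_{Id,i}=0$. The internal wrench is

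$$f_{I,i}=f_i-\beta_if_o.\tag{4}$$

For scalar shares, this decomposition commutes with a change of reference point. It is then the internal wrench of [1], expressed in the coordinates $x$.

The objective is to achieve $x-x_{td}\to0$, $\dot x-\dot x_{td}\to0$ and $f_{I,i}-f_{Id,i}\to0$ with bounded inputs and estimates, without exchanging messages.

## III. Communication-Free Adaptive Cooperation

The scheme has three parts: task allocation, wrench synthesis and local adaptive control. The constant $\mu>0$ is arbitrary, and the other fixed gains are set to one.

### A. Task allocation through the object

Define the carrier

$$\psi_j(t)=|\sin\pi(t-j/l)|^{1/2},\qquad \Psi(t)=\frac1l\,[\psi_1(t)I_m,\ \dots,\ \psi_l(t)I_m].\tag{5}$$

Each $\psi_j$ is periodic and absolutely continuous on bounded intervals. It has square-root cusps at the times $j/l+\mathbb Z$ and is smooth elsewhere.

Robot $i$ maintains an estimate $w_i=(\hat\theta_{o,i},z_i)$ of $(\theta_o,\vartheta)$. All robots start from the same value $w_i(0)=w^0$. This value carries no information about the task or the object, and $w^0=0$ is allowed.

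Fix a smooth function $\chi:[0,1]\to[0,1]$ that equals zero near $0$ and one near $1$. Put $z_i(-1)=z_i(0)$. On each window $[k,k+1]$, $k=0,1,\dots$, define

$$\xi_i(t)=z_i(k-1)+\chi(t-k)\,[z_i(k)-z_i(k-1)],\qquad r_i(t)=X(t,\xi_i(t)).\tag{6}$$

The reference $r_i$ is $C^2$ and is known on the whole window at time $k$. The trajectory allocated to the end-effector is $\hat x_{d,i}=\mathcal T_i(r_i)$. Set

$$e_i=x-r_i,\quad v_i=\dot r_i-\tanh e_i,\quad Y_i=Y_o(r_i,\dot r_i,\ddot r_i),\quad \Omega_i=[Y_i,\ \Psi].\tag{7}$$

For $t\in[k,k+1]$, the estimation law is

$$w_i(t)=w_i(k)-\big[\Omega_i^Te_i\big]_k^t+\int_k^t\big(\dot\Omega_i^Te_i-\Omega_i^T\tanh e_i\big)\,dt'.\tag{8}$$

It uses no velocity measurement. The integral exists because $\Omega_i$ is absolutely continuous on the window. Integration by parts shows that (8) is equivalent to

$$\dot{\hat\theta}_{o,i}=-Y_i^TS_i,\qquad \dot z_i=-\Psi^TS_i,\qquad S_i:=\dot x-v_i.\tag{9}$$

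Informed robots run the same estimator and also use $r_i$ as their reference. Equations (6)–(8) are driven only by $t$ and $x$, so induction over the windows shows that all copies coincide. We therefore drop the index $i$ from these variables.

### B. Internal wrench regulation

Robot $i$ aims to apply the wrench

$$u_i=\beta_iY\hat\theta_o+f_{Id,i}+b_i\sigma,\qquad \sigma=\mu\Psi\tanh(z-\vartheta).\tag{10}$$

The signalling wrench $\sigma$ is the only term of the controller that depends on $\vartheta$. Each of its components is at most $\mu$ in absolute value.

*Remark 2.* By (9), the power $S^T\sigma$ equals $-\mu\frac{d}{dt}L(z-\vartheta)$. The signalling law is thus passive. This is why an informed robot needs no knowledge of the inertia or gains of its teammates.

### C. Local adaptive control

For $t\in[k,k+1]$, robot $i$ forms the residual

$$\mathcal R_i(t,\theta)=\begin{bmatrix}[p_i]_k^t-\int_k^tH_i\nu_i\,dt'\\[3pt] [M_i\nu_i]_k^t-\int_k^t\big(\tau_i-J_i^Tf_i+C_i^T\nu_i-G_i\big)\,dt'\end{bmatrix},\tag{11}$$

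where the model is evaluated at the trial parameter $\theta$ and the measured signals. Starting from $\mathcal A_i(0)=\mathbb R^{d_i}$, it computes

$$\mathcal A_i(k+1)=\{\theta\in\mathcal A_i(k):\ \mathcal R_i(t,\theta)=0\text{ for all }t\in[k,k+1]\}.\tag{12}$$

By Property 1, $\mathcal R_i=\Xi_i(t)\theta-y_i(t)$ with known continuous $\Xi_i$ and $y_i$. By (1), (2) and admissibility, the residual vanishes at $\theta_i$. The condition in (12) is therefore equivalent to the finite linear system

$$\Big(\int_k^{k+1}\Xi_i^T\Xi_i\,dt\Big)\theta=\int_k^{k+1}\Xi_i^Ty_i\,dt.$$

The estimate $\hat\theta_i$ starts anywhere in $\Theta_i$ and is constant between integer times. At time $k\ge1$, it is kept if it belongs to $\mathcal A_i(k)$. Otherwise it is replaced by any element of $\mathcal A_i(k)\cap\Theta_i$, a set that contains $\theta_i$. A hat on a model function means evaluation at $\hat\theta_i$.

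Let $\hat J_i^\dagger=\hat J_i^T(\hat J_i\hat J_i^T)^{-1}$ and $\hat N_i=I-\hat J_i^\dagger\hat J_i$. Let $\nu_i^0(t,p_i)$ be a smooth subtask velocity, possibly zero, that is bounded together with its first derivatives. Define

$$\nu_{r,i}=\hat J_i^\dagger v+\hat N_i\nu_i^0,\qquad a_i=\partial_t\nu_{r,i}+(\partial_{p_i}\nu_{r,i})\hat H_i\nu_i,\qquad s_i=\nu_i-\nu_{r,i}.\tag{13}$$

For the partial derivatives, $\nu_{r,i}$ is regarded as a function of $(t,p_i)$ on the current window, with $v=\dot r(t)-\tanh(x-r(t))$. With $\rho=1+|\dot r|^2+|\ddot r|$, the control law is

$$\tau_i=\hat M_ia_i+\hat C_i\nu_{r,i}+\hat G_i+\hat J_i^Tu_i-\kappa_i\rho^2s_i,\qquad \dot\kappa_i=\rho^2|s_i|^2,\quad\kappa_i(0)\ge0.\tag{14}$$

*Remark 3.* The measured wrench enters only through (11), so there is no algebraic loop. The torque is continuous except when $\hat\theta_i$ changes.

## IV. Stability and Convergence Analysis

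Assumptions 1–4 are in force throughout this section. Two lemmas, proved in Appendix A, prepare the Lyapunov analysis.

*Lemma 1:* For every initial state compatible with the grasp, the closed-loop solution exists on $[0,\infty)$. This holds even if the copies of the estimator (6)–(8) differ.

*Lemma 2:* The estimate $\hat\theta_i$ changes at most $d_i$ times. There is a finite time $T$, depending on the solution, after which every $\hat\theta_i$ is constant and the actual signals satisfy (1) and (2) with $\hat\theta_i$ in place of $\theta_i$.

Lemma 2 does not assert that $\hat\theta_i=\theta_i$, and it needs no excitation. For $t>T$, it gives

$$a_i=\dot\nu_{r,i},\qquad \hat J_is_i=S,\qquad \tfrac{d}{dt}\hat M_i=\hat C_i+\hat C_i^T.$$

Put $\epsilon=\tanh e$, $\tilde\theta_o=\hat\theta_o-\theta_o$ and $\tilde z=z-\vartheta$. Then $\dot e=S-\epsilon$. Substituting (14) and (10) into the robot and object dynamics yields

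$$\hat M_i\dot s_i+\hat C_is_i+\kappa_i\rho^2s_i=\hat J_i^T(u_i-f_i),\tag{15}$$

$$M_o\dot S+C_oS=\eta-D-\sum_i(u_i-f_i),\tag{16}$$

where

$$\eta=Y\tilde\theta_o+n_b\mu\Psi\tanh\tilde z\tag{17}$$

and $D=M_o(x)\dot v+C_o(x,\dot x)v+g_o(x)-Y\theta_o$. By Property 2,

$$\begin{aligned}D={}&-M_o(x)\dot\epsilon+[M_o(x)-M_o(r)]\ddot r+C_o(x,\dot e)v-C_o(x,\dot r)\epsilon\\&+[C_o(x,\dot r)-C_o(r,\dot r)]\dot r+g_o(x)-g_o(r).\end{aligned}$$

A bounded Lipschitz function $F$ satisfies $|F(x)-F(r)|\le c\min(1,|e|)\le c|\epsilon|$. In addition, $|\dot\epsilon|\le|\dot e|\le|S|+|\epsilon|$ and $|v|\le c\rho$. Hence there is a constant $c_0$ such that

$$|D|\le c_0\rho\,(|S|+|\epsilon|).\tag{18}$$

Consider the Lyapunov function candidate

$$V=\frac12S^TM_oS+\frac12\sum_i\big[s_i^T\hat M_is_i+(\kappa_i-\kappa^*)^2\big]+L(e)+\frac12|\tilde\theta_o|^2+n_b\mu L(\tilde z),\tag{19}$$

where the constant $\kappa^*$ is used only in the analysis. Differentiate $V$ along (15) and (16). The terms containing $u_i-f_i$ cancel because $\hat J_is_i=S$. By (9), the last two terms of $V$ contribute $-S^T\eta$, which cancels the term $S^T\eta$ from (16). Thus

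$$\dot V=-\kappa^*\rho^2\sum_i|s_i|^2-S^TD+\epsilon^TS-|\epsilon|^2.$$

Since $\rho\ge1$, inequality (18) and Young's inequality give

$$|S^TD|+|\epsilon^TS|\le c_1\rho^2|S|^2+\tfrac12|\epsilon|^2,\qquad c_1=c_0+\tfrac12(c_0+1)^2.$$

Let $\bar J$ bound $|\hat J_1|$ for the final estimate, so that $|S|\le\bar J|s_1|$. With $\kappa^*=1+c_1\bar J^2$, we obtain

$$\dot V\le-\sum_i|s_i|^2-\tfrac12|\epsilon|^2,\qquad t>T.\tag{20}$$

The main results follow from (20) and the shape of the carrier.

**Theorem 1.** *Consider the system (1)–(3) under Assumptions 1–4, controlled by (5)–(14) without messages. Take any $\mu>0$, any common initial value $w^0$, any $\hat\theta_i(0)\in\Theta_i$, and any initial state compatible with the grasp. Then $z_i\to\vartheta$ for every robot, and $r_i-x_{td}$ tends to zero together with its first two derivatives.*

*Proof.* See Appendix B.

**Theorem 2.** *Under the hypotheses of Theorem 1, the following statements hold for all $i,j$.*

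1) *The signals $x,\dot x,\ddot x,\nu_i,\dot\nu_i,\tau_i,f_i,w_i,\hat\theta_i,\kappa_i$ are bounded.*

2) *The error $x-x_{td}$ tends to zero together with its first two derivatives.*

3) *The end-effector errors $\Delta x_{e,i}=x_{e,i}-\hat x_{d,i}$ and the synchronization errors $\Delta x_{e,i}-\Delta x_{e,j}$ tend to zero together with their first derivatives.*

4) *The internal wrench error $f_{I,i}-f_{Id,i}$ tends to zero.*

5) *The signalling wrench $\sigma$ and the subtask error $\hat N_i(\nu_i-\nu_i^0)$ tend to zero.*

*Proof.* See Appendix C.

Under the graph hypothesis of [1], the common initial value can be dropped.

**Corollary 1.** *Keep the hypotheses of Theorem 1, but let the $w_i(0)$ be arbitrary and let a directed spanning tree of links be available. Suppose that each robot at depth $k\ge1$ overwrites its pair $(w_i(k),z_i(k-1))$ with that of its parent at time $k$. Then the conclusions of Theorems 1 and 2 hold, with $N-1$ messages in total.*

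*Proof.* By induction on $k$, the robots at depth at most $k$ agree with the root from time $k$ onward. The proofs of Lemmas 1 and 2 proceed window by window and are unaffected. The remaining analysis applies with $T\ge N-1$. ∎

## V. Validation of the Assumptions

### A. A nonholonomic team for which the result is global

Each planar robot in [1] has a differential-drive platform with wheel radius $r_w$ and track $b_w$. A three-link arm is mounted at a distance $l_M>0$ ahead of the axle. Take $q_i$ to consist of the heading and the three arm angles. The heading is available as the end-effector orientation minus the sum of the arm angles.

The model entries are trigonometric polynomials in the angles, and collecting their coefficients in $\theta_i$ gives Property 1. Let $\Theta_i$ consist of the coefficient vectors of all such robots with positive lengths, masses and inertias. Periodicity gives the required upper bounds and the uniform positivity of $M_i$. The identity $\dot M_i=C_i+C_i^T$ is the usual one for the reduced model.

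It remains to check the rank. Let $n$ be the unit heading vector and $d$ the vector from the first arm joint to the end-effector, and let $\perp$ denote rotation by $\pi/2$. Forward speed, yaw rate and first joint rate generate the end-effector velocities

$$\begin{bmatrix}n\\0\end{bmatrix},\qquad\begin{bmatrix}l_Mn^\perp+d^\perp\\1\end{bmatrix},\qquad\begin{bmatrix}d^\perp\\1\end{bmatrix}.$$

Their determinant is $l_M$. The map from wheel rates to forward speed and yaw rate has determinant $-r_w^2/b_w$, and the transfer to the operational point has determinant one. By the Cauchy–Binet formula,

$$\det(J_iJ_i^T)\ge(l_Mr_w^2/b_w)^2$$

in every configuration. Since $J_i$ is bounded, $J_iJ_i^T\ge cI$. Assumption 3 therefore holds globally.

### B. Role of the wrench sensors and the common initial value

Consider two vertical sliders of masses $m_1,m_2$ that hold a mass $m_o$ under gravity $g>0$:

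$$m_i(\ddot x+g)=\tau_i-f_i,\qquad m_o(\ddot x+g)=f_1+f_2.\tag{21}$$

Let $x_{td}=0$, $\beta_i=1/2$ and $f_{Id,i}=0$. This is an instance of Section II, and the wrench objective is $f_1-f_2\to0$.

Say that a pair of controllers *admits exact rest states* if, for every $m_o>0$, some initial controller states produce the solution $x\equiv0$, $f_1\equiv f_2\equiv m_og/2$. Our controller has this property, as one sees by starting all estimates at their true values.

**Proposition 1.** *For system (21) and deterministic causal controllers:*

1) *Without wrench measurements, no controller achieves bounded $\dot x$ and $f_1-f_2\to0$ for all positive masses, even with unrestricted communication.*

2) *Without messages, no pair of controllers that admits exact rest states achieves $f_1-f_2\to0$ from all initial controller states, even with wrench measurements.*

*Proof.* 1) Replace $(m_1,m_2)$ by $(m_1+\delta,m_2-\delta)$ with $0<\delta<m_2$. The motion depends only on the total mass and the torques, so the same $x,\tau_1,\tau_2$ solve both closed loops. The two values of $f_1-f_2$ differ by $2\delta(\ddot x+g)$. If both tend to zero, then $\ddot x\to-g$, which contradicts the boundedness of $\dot x$.

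2) Let $0<\delta<m_o$. Initialize robot 1 in its rest state for the load $m_o+\delta$ and robot 2 in its rest state for the load $m_o-\delta$. The signals $x\equiv0$, $f_1\equiv(m_o+\delta)g/2$ and $f_2\equiv(m_o-\delta)g/2$ give each controller the same measurements as in its own rest solution. They also balance the true load. They therefore form a closed-loop solution with $f_1-f_2\equiv\delta g$. ∎

## VI. Conclusion

Under Assumptions 1–4 and a common estimator initialization, uncertain mobile manipulators can asymptotically track a privately known trajectory and attain their prescribed internal wrenches without a network. Passivity stabilizes the signalling and the load adaptation together, and the cusps of the carrier prevent one from masking the other.

The result concerns the noise-free model. The identifier makes exact consistency decisions, and the estimator copies agree because they receive the same pose signal. We prove no convergence rate or robustness to measurement errors, and we do not bound the cost of selecting an admissible parameter.

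## Appendix

### A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Using the true parameters, define

$$\Lambda_i=(J_iM_i^{-1}J_i^T)^{-1},\qquad \alpha_i=\dot J_i\nu_i+J_iM_i^{-1}(\tau_i-C_i\nu_i-G_i).$$

Differentiating $\dot x=J_i\nu_i$ and using (2) and (3) gives

$$f_i=\Lambda_i(\alpha_i-\ddot x),\qquad \Big(M_o+\sum_i\Lambda_i\Big)\ddot x=\sum_i\Lambda_i\alpha_i-C_o\dot x-g_o.\tag{A1}$$

Each $\Lambda_i$ is bounded and uniformly positive definite. On each window, the closed loop with (9) is therefore an ordinary differential equation that is continuous in time and locally Lipschitz in the state. It preserves the grasp constraints.

Fix a window and allow the constants to depend on it. Each robot's reference and estimate $\hat\theta_i$ are fixed in advance on this window. Hence its $Y_i$, $v_i$, $\rho$ and $\nu_{r,i}$ are bounded, and

$$|a_i|+|\hat C_i\nu_{r,i}|+|\dot x|+|\dot w_i|\le c(1+|\nu_i|),\qquad |u_i|\le c(1+|w_i|).$$

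The true kinetic energy $E=\frac12\dot x^TM_o\dot x+\frac12\sum_i\nu_i^TM_i\nu_i$ satisfies

$$\dot E=\sum_i\nu_i^T(\tau_i-G_i)-\dot x^Tg_o.$$

The damping and its adaptation combine as

$$-\kappa_i\rho^2\nu_i^Ts_i+\kappa_i\dot\kappa_i=-\kappa_i\rho^2\nu_{r,i}^Ts_i\le c\,\kappa_i(1+|\nu_i|).$$

Consequently $U=1+E+\frac12\sum_i(\kappa_i^2+|w_i|^2)$ satisfies $\dot U\le cU$. Thus $\nu_i$, $\kappa_i$ and $w_i$ stay bounded on the window, and so does $p_i$ by (1). The solution reaches the end of every window. Agreement of the copies was not used. ∎

*Proof of Lemma 2.* The sets $\mathcal A_i(k)$ are nested affine subspaces containing $\theta_i$. The estimate used on $[k,k+1)$ lies in $\mathcal A_i(k)$. If it is replaced at time $k+1$, it does not lie in $\mathcal A_i(k+1)$, so the dimension has dropped. This can happen at most $d_i$ times.

The final estimate is never rejected, so it belongs to every $\mathcal A_i(k)$ and its residual vanishes on every window. Differentiating the first block of (11) gives $\dot p_i=\hat H_i\nu_i$. Admissibility then gives $\frac{d}{dt}\hat M_i=\hat C_i+\hat C_i^T$. With this identity, differentiating the second block gives (2) at $\hat\theta_i$. Take $T$ to be the last replacement time in the team, or zero if there is none. ∎

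### B. Proof of Theorem 1

By Lemma 1, it suffices to consider $t>T$.

*Step 1: boundedness.* By (20), $V$ is bounded. Hence $s_i,\kappa_i,e,\hat\theta_o,z$ are bounded, and $s_i$ and $\epsilon$ are square integrable. By (6), $\xi$ and each of its derivatives are bounded. Assumption 4 then shows that $r,\dot r,\ddot r$ are bounded and Lipschitz on $[T,\infty)$. The same holds for $Y$, since $Y_o$ is smooth.

It follows successively that $x$, $v$, $\rho$, $\nu_{r,i}$, $\nu_i$, $\dot p_i$, $S$, $\dot w$, $a_i$, $u_i$ and $\tau_i$ are bounded. Equations (A1) and (2) then bound $\ddot x$, $f_i$ and $\dot\nu_i$.

In particular, $\dot s_i=\dot\nu_i-a_i$ and $\dot\epsilon$ are bounded. A square-integrable function with bounded derivative tends to zero, so $s_i\to0$ and $\epsilon\to0$. Together with (9) and (18), this gives

$$s_i,\ S,\ e,\ \dot e,\ \dot w,\ D\ \longrightarrow\ 0.\tag{A2}$$

*Step 2: the combined error $\eta$ vanishes.* Let $\hat\Lambda_i=(\hat J_i\hat M_i^{-1}\hat J_i^T)^{-1}$. Differentiate $S=\hat J_is_i$ and use (15) and (A2). Since $\frac{d}{dt}\hat J_i$ is bounded,

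$$u_i-f_i=\hat\Lambda_i\dot S+o(1).\tag{A3}$$

Substitution into (16) gives

$$A\dot S=\eta+o(1),\qquad A=M_o+\sum_i\hat\Lambda_i.$$

By admissibility and Step 1, the matrices $A$, $A^{-1}$ and $\dot A$ are bounded. The signal $\eta$ is bounded and uniformly continuous, because $Y$, $w$ and $\Psi$ are. Hence $\phi=A^{-1}\eta$ is uniformly continuous.

For each fixed $h>0$,

$$\int_t^{t+h}\phi\,dt'=S(t+h)-S(t)+o(1)\longrightarrow0.$$

Therefore

$$\limsup_{t\to\infty}|\phi(t)|\le\sup_{|t'-t''|\le h}|\phi(t')-\phi(t'')|.$$

Letting $h\to0$ shows that $\phi\to0$. With (A3), we conclude that

$$\eta\to0,\qquad\dot S\to0,\qquad f_i-u_i\to0.\tag{A4}$$

*Step 3: the cusps separate the two terms of $\eta$.* Split $\tilde z$ into blocks $\tilde z^{[1]},\dots,\tilde z^{[l]}\in\mathbb R^m$. Fix $j$, put $t_k=k+j/l$, and let $0<h\le1/(2l)$. Then

$$\psi_j(t_k+h)-\psi_j(t_k)=\sqrt{\sin\pi h}\ge\sqrt{2h}.$$

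For $j'\ne j$, the interval $[t_k,t_k+h]$ stays at distance at least $1/(2l)$ from the cusps of $\psi_{j'}$. The increment of $\psi_{j'}$ on this interval is thus at most $ch$ in absolute value. By Step 1, $Y$, $\tilde\theta_o$ and $\tanh\tilde z$ are bounded and Lipschitz. Hence (17) gives

$$\Big|\eta(t_k+h)-\eta(t_k)-\frac{n_b\mu}{l}\sqrt{\sin\pi h}\,\tanh\tilde z^{[j]}(t_k)\Big|\le ch,$$

with $c$ independent of $k$ and $h$. Let $k\to\infty$ with $h$ fixed. Since $\eta\to0$,

$$\limsup_{k\to\infty}\big|\tanh\tilde z^{[j]}(t_k)\big|\le\frac{cl}{n_b\mu}\sqrt h.$$

The left side does not depend on $h$, so $\tilde z^{[j]}(t_k)\to0$. The times $t_k$ have unit spacing and $\dot z\to0$ by (A2). Thus $\tilde z^{[j]}(t)\to0$ as $t\to\infty$. This holds for every $j$, so $z\to\vartheta$.

*Step 4: the reference.* By (6), $\xi\to\vartheta$ and $\dot\xi,\ddot\xi\to0$. The chain rule and the uniform bounds in Assumption 4 show that $r-x_{td}$ and its first two derivatives tend to zero. ∎

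### C. Proof of Theorem 2

Statement 1 follows from Lemmas 1 and 2 and Step 1 of Appendix B.

By (A2) and (A4), the signals $e$, $\dot e$ and $\ddot e=\dot S-\dot\epsilon$ tend to zero. Since $x-x_{td}=e+(r-x_{td})$, Theorem 1 gives statement 2.

Next, $\Delta x_{e,i}=\mathcal T_i(x)-\mathcal T_i(r)$. The map $\mathcal T_i$ is smooth, the signals $x,r,\dot x,\dot r$ are bounded, and $e,\dot e\to0$. Hence $\Delta x_{e,i}$ and its derivative tend to zero. Subtraction gives the rest of statement 3.

Theorem 1 gives $\sigma\to0$. Since $\hat N_i\hat J_i^\dagger=0$ and $\hat N_i^2=\hat N_i$, we also have $\hat N_i(\nu_i-\nu_i^0)=\hat N_is_i\to0$. This is statement 5.

Finally, (10), (A4) and $\sigma\to0$ give

$$f_i=\beta_iY\hat\theta_o+f_{Id,i}+o(1).$$

Summing over $i$ yields $f_o=Y\hat\theta_o+o(1)$. As $\beta_i$ is bounded, $f_i-\beta_if_o-f_{Id,i}\to0$, which is statement 4. ∎

## References

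[1] Y. Ren and S. Hirche, "Fully distributed cooperation for networked uncertain mobile manipulators," arXiv:1809.07642. Journal version with S. Sosnowski, *IEEE Trans. Robot.*, 2020.

[2] A. Marino, "Distributed adaptive control of networked cooperative mobile manipulators," *IEEE Trans. Control Syst. Technol.*, 2018.

[3] W. Liu, M. Ren, K. Song, G. Chen, M. Y. Wang, and Z. Xiong, "Distributed motion control of multiple mobile manipulators for reducing interaction wrench in object manipulation," arXiv:2406.05613.

[4] Y.-H. Liu and S. Arimoto, "Decentralized adaptive and nonadaptive position/force controllers for redundant manipulators in cooperations," *Int. J. Robot. Res.*, 1998.

[5] C. K. Verginis, M. Mastellaro, and D. V. Dimarogonas, "Robust cooperative manipulation without force/torque measurements: Control design and experiments," arXiv:1710.11088.

[6] P. Culbertson, J.-J. Slotine, and M. Schwager, "Decentralized adaptive control for collaborative manipulation of rigid bodies," *IEEE Trans. Robot.*, 2021, arXiv:2005.03153.

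[7] A. Tsiamis, C. K. Verginis, C. P. Bechlioulis, and K. J. Kyriakopoulos, "Cooperative manipulation exploiting only implicit communication," in *Proc. IEEE/RSJ IROS*, 2015.

[8] S. Heshmati-Alamdari et al., "Decentralized impedance control for cooperative manipulation of multiple underwater vehicle manipulator systems under lean communication," arXiv:1905.04531.

[9] K. I. Alevizos, C. P. Bechlioulis, and K. J. Kyriakopoulos, "Physical human–robot cooperation based on robust motion intention estimation," *Robotica*, 2020.

[10] Z. Wang and M. Schwager, "Force-amplifying N-robot transport system (Force-ANTS) for cooperative planar manipulation without communication," *Int. J. Robot. Res.*, 2016.

[11] P. Grover and A. Sahai, "Implicit and explicit communication in decentralized control," arXiv:1010.4854.

[12] G. Chen and D. Gündüz, "The control plant as a communication channel: Implicit communication for decentralized LQG control," arXiv:2605.01903.

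[13] J.-J. E. Slotine and W. Li, "On the adaptive control of robot manipulators," *Int. J. Robot. Res.*, 1987.

[14] N. Sadegh and R. Horowitz, "Stability and robustness analysis of a class of adaptive controllers for robotic manipulators," *Int. J. Robot. Res.*, 1990.

[15] F. Zhang, D. M. Dawson, M. S. de Queiroz, and W. E. Dixon, "Global adaptive output feedback tracking control of robot manipulators," *IEEE Trans. Autom. Control*, 2000.

[16] A. Ilchmann, *Non-Identifier-Based High-Gain Adaptive Control*. Springer, 1993.

[17] I. Karafyllis, M. Kontorinaki, and M. Krstic, "Adaptive control by regulation-triggered batch least-squares estimation of non-observable parameters," arXiv:1811.10833.
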